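# No fixed number of rounds is optimal for tomography under all measurement constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum state tomography asks for an estimate, within $\varepsilon$ in trace norm, of an arbitrary state of dimension $d=2^N$. We study how many copies are needed when each copy must be measured by a POVM from a prescribed set. For Pauli, $k$-outcome and unrestricted single-copy measurements, non-adaptive protocols are known to be optimal up to factors polynomial in $N$.

We show that for general constraints no fixed amount of adaptivity suffices. For every fixed $R$, there is a set of two-outcome measurements for which, at constant accuracy, $R$ rounds need $\tilde\Omega(d^{2/R})$ times as many copies as $R+1$ rounds. No promise is made about the state.

We also bound the value of adaptivity. If the allowed measurements have boundedly many outcomes with effects of equal trace, any adaptive protocol can be made non-adaptive at the cost of a factor $16$ in accuracy and $\tilde O(1+\varepsilon^4d^2)$ in copies. For small $\varepsilon$, an example shows that the term $\varepsilon^4d^2$ is necessary up to logarithms. For arbitrary POVMs our bound is larger by a factor $d$.

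## 1 Introduction

In *quantum state tomography* we receive $n$ copies of an $N$-qubit state $\rho\in\mathbb C^{d\times d}$. We must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$, with probability at least $0.99$ for every $\rho$. A *measurement constraint* is a set $\mathfrak M$ of POVMs, one of which is applied to each copy. The choice may depend on earlier outcomes.

For the constraints analyzed so far, this freedom is worth little. Without a constraint, $\Theta(d^3/\varepsilon^2)$ copies are necessary and sufficient with or without adaptivity [CHL+23].

Acharya, Dharmavarapu, Liu and Yu [ADLY25a] proved an adaptive lower bound for every $\mathfrak M$ in terms of the measurement information channel (MIC). They matched it non-adaptively for $k$-outcome measurements, where the complexity is $\tilde\Theta(d^4/(\varepsilon^2\min\{k,d\}))$. For Pauli measurements they obtained $\Omega(9.118^N/\varepsilon^2)$ and a non-adaptive $O(10^N/\varepsilon^2)$, and later narrowed the gap to $\sqrt N$ [ADLY25b].

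Each application pairs an adaptive lower bound with a non-adaptive algorithm. Since the framework covers arbitrary constraints, one may hope that a sharper version would produce such a pair for every $\mathfrak M$, or would do so if the algorithm had two or three rounds. We show that both hopes fail, and quantify the failure.

### 1.1 Results

An *$R$-round protocol* measures the copies in $R$ batches. The size and measurements of a batch depend only on a random seed and on earlier batches. Let $n_R(\mathfrak M,\varepsilon)$ be the least number of copies for such a protocol. Thus $n_1$ is the non-adaptive complexity, and we write $n_\infty$ for the fully adaptive one. Tildes hide factors polynomial in $N$.

Call a POVM $\{M_o\}$ *$\kappa$-flat* if $\|M_o\|_{\rm op}\le\kappa\operatorname{Tr}[M_o]/d$ for every outcome $o$. A POVM with $k$ effects of equal trace is $k$-flat. In particular, Pauli observables are $2$-flat. Every POVM is $d$-flat.

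Our first result is a hierarchy of rounds.

**Theorem 1.1.** Fix $L\ge1$. There is a constant $C_L$ such that, for all large $N$, some set $\mathfrak M$ of $2$-flat two-outcome POVMs has $n_{L+1}(\mathfrak M,1/N)<\infty$ and
$$n_R(\mathfrak M,1/5)\ \ge\ \frac{d^{\,2\lfloor L/R\rfloor/L}}{N^{C_L}}\;n_{L+1}(\mathfrak M,1/N)\qquad\text{for all }1\le R\le L.$$

Taking $L=R$ separates $R$ rounds from $R+1$ rounds by $\tilde\Omega(4^{N/R})$. For one round we also find the dependence on the accuracy.

**Theorem 1.2.** There is a constant $C$ such that, whenever $C\sqrt{N/d}\le\varepsilon\le1/520$, some set $\mathfrak M$ of $2$-flat two-outcome POVMs has $n_2(\mathfrak M,\varepsilon)<\infty$ and
$$n_1(\mathfrak M,16\varepsilon)=\Omega\!\left(\varepsilon^4d^2/N^3\right)\cdot n_2(\mathfrak M,\varepsilon).$$

The matching upper bound is a general simulation theorem.

**Theorem 1.3.** For every set $\mathfrak M$ of $\kappa$-flat POVMs and every $\varepsilon\le1/8$,
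$$n_1(\mathfrak M,16\varepsilon)=O\!\left(\kappa N^{19}(1+\varepsilon^4d^2)\right)\cdot n_\infty(\mathfrak M,\varepsilon).$$

For fixed $\kappa\ge2$, the largest ratio $n_1(\mathfrak M,16\varepsilon)/n_\infty(\mathfrak M,\varepsilon)$ is therefore $\tilde\Theta(\varepsilon^4d^2)$ in the range of Theorem 1.2. It is $\tilde O(1)$ for smaller $\varepsilon$.

The constraints in Theorems 1.1 and 1.2 are random constructions made for the purpose, and the simulation is not time-efficient. We do not know whether the exponent $2/R$ is the largest possible for $R\ge2$, or whether the factor $\kappa$ is needed.

### 1.2 Related works

**Constrained tomography.** The closest work is [ADLY25a], which uses the MIC of Liu and Acharya [LA24]. Lemma 4.1 below adapts its Assouad argument, and we reuse its derivation of Hamming separation from trace-norm duality. Lowe and Nayak [LN22] proved adaptive lower bounds for small families of measurements. Chen, Gong and Zhou [CGZ26] relate high-precision shadow tomography to optimized Fisher information, and also use the device of mixing the input with a known state.

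**Advantages of adaptivity.** Adaptivity helps for infidelity [CHL+23]. Goldar et al. obtain exponential advantages for a tree-structured family of states under Pauli measurements [GQZ+26a], and for a scalar parameter whose location is given by a marker [GQZ+26b]. Our protocols also locate a signal before measuring it. In those works a promise on the state supplies the marker, whereas here the protocol must succeed on all states.

**Distributed estimation.** For learning distributions under privacy or communication constraints, interactive lower bounds match non-interactive protocols [ACL+22]. Separations are known under sparsity assumptions [ACST22]. Round hierarchies based on pointer chasing are familiar from communication complexity [NW93].

## 2 Our techniques

### 2.1 A simple example

Split $\mathbb C^d=\mathbb C\oplus\mathbb C^{d-1}$ and write $\rho=\begin{pmatrix}\alpha&v^\dagger\\ v&\tau\end{pmatrix}$. Suppose that $\tau$ is cheap to measure, while $v$ can only be measured weakly, one direction at a time.

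Positivity gives $vv^\dagger\preceq\tau$. So the part of $v$ outside the top $t$ eigenvectors of $\tau$ has length at most $t^{-1/2}$. A learner who knows $\tau$ needs only $O(\varepsilon^{-2})$ directions, while a non-adaptive learner must prepare for all of them. To obtain about $\varepsilon^2d^2$ expensive directions instead of $d$, we replace $v$ by an element of a random subspace of rectangular matrices.

### 2.2 A tree of pointers

To force more rounds, the block $\tau$ must itself be expensive. This is delicate, because the learner is also required to learn $\tau$.

We tie the expensive part of each diagonal block to an off-diagonal block, which positivity locates from the previous diagonal block. The ties follow a tree with about $d^2$ leaves. Each node carries only $\mathrm{poly}(N)$ parameters, enough to name a child by one of many nearly orthogonal vectors.

### 2.3 Removing adaptivity

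We run the adaptive protocol in simulation on a linear estimate of $\rho$. The estimation error has two parts. The first is dominated by a known state, so it can be absorbed into a valid input for the protocol. The second changes the law of the transcript by only $O(\varepsilon^{-2})$ in KL-divergence.

Repeating the simulation gives a list of $e^{O(\varepsilon^{-2})}$ estimates containing a good one, and fresh non-adaptive samples select from it. The measurement design and the splitting come from one optimization problem. If the splitting failed, its optimality conditions would yield a hypercube too hard for the adaptive protocol.

## 3 Preliminaries

### 3.1 Measurements

Put $\ell=\ln(2d)$ and $\rho_{\rm mm}=I/d$. Let $\mathbb H_0$ be the real space of traceless Hermitian $d\times d$ matrices. We write $\|\cdot\|$ for the operator norm, $|x|$ for the Euclidean norm of a vector, and $|B|=\sqrt{B^2}$ for Hermitian $B$. The constant $C$ may change from line to line. Estimators output Hermitian matrices, and POVMs have finitely many effects, all nonzero.

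For a POVM $M$, put $p_M(o)=\operatorname{Tr}[M_o]/d$ and
$$F_M(\Delta)=\sum_o\frac{\operatorname{Tr}[M_o\Delta]^2}{p_M(o)},\qquad\Delta\in\mathbb H_0 .$$
This is $d$ times the quadratic form of the MIC, and $F_M(\Delta)\le d\|\Delta\|_{\rm HS}^2$. If $\rho'\succeq\lambda\rho_{\rm mm}$, the outcome distributions satisfy
$$\mathrm{KL}\big(M(\rho)\,\|\,M(\rho')\big)\le\chi^2\big(M(\rho)\,\|\,M(\rho')\big)\le F_M(\rho-\rho')/\lambda.\tag{1}$$

### 3.2 The Bures inner product

Let $\omega\succ0$ be a state. For Hermitian $\Delta$, let $T_\Delta$ solve $\frac12(\omega T+T\omega)=\Delta$, and set $\langle\Delta,\Delta'\rangle_\omega=\operatorname{Tr}[T_\Delta\Delta']$. Then
$$\|\Delta\|_\omega^2=\operatorname{Tr}[\omega T_\Delta^2]=\max_{T=T^\dagger}\{2\operatorname{Tr}[T\Delta]-\operatorname{Tr}[\omega T^2]\}.\tag{2}$$
For Hermitian $O$, the functional $\Delta\mapsto\operatorname{Tr}[O\Delta]$ has squared norm $\operatorname{Tr}[\omega O^2]$. Hence, for any $\omega$-orthonormal family $(V_k)$,
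$$\|\Delta\|_1\le\|\Delta\|_\omega,\qquad\sum_k\operatorname{Tr}[OV_k]^2\le\operatorname{Tr}[\omega O^2],\qquad\sum_k\|V_k\|_{\rm HS}^2\le d.\tag{3}$$
The third inequality is the second summed over a Hilbert–Schmidt orthonormal basis.

### 3.3 Random matrices

We use Gaussian concentration, volumetric nets and the following results.

**Fact 3.1** ([Tro15, Theorem 4.1.1]). Let $A_k$ be $d_1\times d_2$ matrices and $g_k$ independent signs or standard Gaussians. With $v=\max\{\|\sum A_kA_k^\dagger\|,\|\sum A_k^\dagger A_k\|\}$, we have $\mathbb E\|\sum g_kA_k\|\le\sqrt{2v\ln(d_1+d_2)}$.

**Fact 3.2** ([Tro15, Theorem 5.1.1]). Independent random projections $\Pi_k$ in dimension $q$ satisfy $\mathbb E\|\sum\Pi_k\|\le2\|\sum\mathbb E\Pi_k\|+\ln q$.

**Fact 3.3** ([Min18, Theorem 3.1]). Given $n$ independent samples of a Hermitian $d\times d$ matrix $Y$ and a bound $\|\mathbb EY^2\|\le v$, one can estimate $\mathbb EY$ within $\sqrt{2v\ln(2d/\delta)/n}$ in operator norm, with probability $1-\delta$.

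## 4 Adaptive lower bound for off-center hypercubes

Let $B_1,\dots,B_s\in\mathbb H_0$, let $\sigma$ be a state, and put $B_z=\sum z_iB_i$ for $z\in\{\pm1\}^s$. Call $z$ *good* if both of the following hold:

- **Domination:** $-\sigma\preceq B_z\preceq\sigma$.
- **Separation:** every $z'$ with $\|B_z-B_{z'}\|_1\le4\varepsilon$ differs from $z$ in at most $s/10$ places.

For good $z$, the matrix $\rho_z=\frac12(\rho_{\rm mm}+\sigma+B_z)$ is a state.

**Lemma 4.1.** Suppose a uniform $z$ is good with probability at least $0.98$. Let $M^1,M^2,\dots$ be the measurements made on $\rho_z$ by an adaptive protocol of accuracy $\varepsilon$. Then
$$\mathbb E\Big[\mathbf 1\{z\text{ good}\}\sum_t\frac1s\sum_{i=1}^sF_{M^t}(B_i)\Big]\ge\frac12 .$$

*Proof.* Let $\hat z$ minimize $\|\rho_{\hat z}-\hat\rho\|_1$ over all sign vectors. If $z$ is good and the protocol succeeds, then $\|B_z-B_{\hat z}\|_1\le4\varepsilon$. So for uniform $i$, we have $\Pr[z\text{ good},\ \hat z_i\ne z_i]\le0.11$.

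Let $z^i$ be $z$ with coordinate $i$ flipped. Let $\mathcal G$ be the event that both $z$ and $z^i$ are good, so $\Pr[\mathcal G]\ge0.96$. Write $P_z$ for the law of the transcript. Pairing $z$ with $z^i$ gives
$$0.11\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal G}(1-\mathrm{TV}(P_z,P_{z^i}))\big].$$
Thus $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{TV}]\ge0.74$. By Pinsker's and Jensen's inequalities, $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{KL}(P_z\|P_{z^i})]\ge1$.

On $\mathcal G$, the chain rule and (1) bound this divergence by $2\,\mathbb E_{P_z}\sum_tF_{M^t}(B_i)$. ∎

Taking $s=1$, $\sigma=\rho_{\rm mm}$ and $B_1=3\varepsilon O/d$ for a Pauli observable $O$ shows that $n_\infty\ge1/(18\varepsilon^2)$ when $\varepsilon\le1/3$.

## 5 Lower bounds for tomography with few rounds

### 5.1 The constraints

Let $\mathcal B:\mathbb R^m\to\mathbb H_0$ be linear and injective. Define $\mathfrak M(\mathcal B,\eta)$ to consist of all POVMs $\{(I\pm O)/2\}$ with
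$$O\in\mathbb H_0,\qquad\|O\|\le1,\qquad|\mathcal B^*O|\le\eta,$$
where $\mathcal B^*$ is the adjoint map. These POVMs are $2$-flat and have $F_M(\Delta)=\operatorname{Tr}[O\Delta]^2$.

Write any state as $\rho=\rho^\perp+\mathcal B(x)$, with $\rho^\perp$ orthogonal to the range of $\mathcal B$. Two non-adaptive procedures are available.

1. For any $\zeta>0$, we can estimate $\rho^\perp$ within $\zeta$ in trace norm, with probability $0.999$. Measure an orthonormal basis of the complement of the range in $\mathbb H_0$. The cost does not depend on $\eta$.
2. For a subspace $\mathcal E\subseteq\mathbb R^m$ of dimension at most $k$, we can estimate the projection $\Pi_{\mathcal E}x$ within $e\le1$, with probability $1-\delta$, from $O(k^2/(\delta e^2\eta^2))$ copies. Indeed, for small $\eta$ and any unit vector $v$, the observable $\eta\mathcal B(\mathcal B^*\mathcal B)^{-1}v$ is allowed and has mean $\eta\langle v,x\rangle$. Use an orthonormal basis of $\mathcal E$ and Markov's inequality.

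We always fix $\mathcal B$, then take $\zeta$ sufficiently small, and then take $\eta$ so small that the first procedure costs at most $\eta^{-2}$ copies.

A *candidate* is a state that agrees with all estimates made so far, to their stated accuracy. Our protocols output any candidate at the end, and abort if none remains. We choose $\delta$ so that $\rho$ stays a candidate with probability $0.99$. It then suffices to show that all final candidates are close to each other.

### 5.2 Locating an off-diagonal block

**Lemma 5.1.** Let $\begin{pmatrix}\alpha&X^\dagger\\X&\tau\end{pmatrix}\succeq0$, where $\alpha$ is $r\times r$ and $\operatorname{Tr}\alpha\le1$. Let $\tau^\circ\succeq0$ have trace at most $1$, and let $P$ project onto its top $t$ eigenvectors. Then, with $P^\perp=I-P$,
$$\|P^\perp X\|_1^2\le r/t+\sqrt r\,\|\tau-\tau^\circ\|_{\rm HS}.$$

*Proof.* Let $Q$ project onto the range of $P^\perp X$. Then $Q\preceq P^\perp$, $Q$ has rank at most $r$, and $QX=P^\perp X$.

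Positivity gives $X=\tau^{1/2}K\alpha^{1/2}$ for a contraction $K$. By Cauchy–Schwarz, $\|QX\|_1^2\le\operatorname{Tr}[Q\tau]$. Finally, $\operatorname{Tr}[Q\tau^\circ]\le r/t$ and $\|Q\|_{\rm HS}\le\sqrt r$. ∎

The next lemma gives a space of matrices in which no moderately large column space captures many independent elements. Part (i) is the usual argument for Euclidean sections [FLM77].

**Lemma 5.2.** There are constants $c_0,C>0$ with the following property. Let $r\le q\le D\le d$ and $1\le m\le c_0qr$. Let $J_1,\dots,J_m:\mathbb C^q\to\mathbb C^D$ be isometries such that
$$\Big\|\sum_ap_aJ_aJ_a^\dagger\Big\|\le\nu k\quad\text{whenever }0\le p_a\le1\text{ and }\sum_a p_a\le k.$$
Let $t\le c_0\min\{kr,q/\nu\}/\ell$. Then there are $q\times r$ matrices $W_a$ with $\|W_a\|\le C/r$ such that $A(x)=\sum_ax_aJ_aW_a$ satisfies:

(i) $0.4|x|\le\|A(x)\|_1\le2|x|$ for all $x\in\mathbb R^m$.

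(ii) For every projection $P$ of rank at most $t$, there is a subspace $\mathcal E$ of dimension less than $k$ with
$$|x|\le5\|P^\perp A(x)\|_1+11|\Pi_{\mathcal E}x|\quad\text{for all }x\in\mathbb R^m.$$

*Proof.* Take $W_a=Z_a/(r\sqrt q)$, where the $Z_a$ have independent standard complex Gaussian entries. Put $Z(x)=\sum x_aJ_aZ_a$. Each bound $\|Z_a\|\le C\sqrt q$ fails with probability at most $e^{-q}$. For small $c_0$, they all hold with probability $0.9$.

(i) For unit $x$, the columns of $Z(x)$ are independent with covariance $\Sigma=\sum x_a^2J_aJ_a^\dagger$. Here $\Sigma\preceq I$ and $\operatorname{Tr}\Sigma=q$. Hence
$$\mathbb E\|Z(x)\|_{\rm HS}^2=qr,\qquad\mathbb E\operatorname{Tr}\big[(Z(x)^\dagger Z(x))^2\big]=rq^2+r^2\operatorname{Tr}\Sigma^2\le2rq^2 .$$
Hölder's inequality gives $1/\sqrt2\le\mathbb E\|A(x)\|_1\le1$.

The norm $\|Z(x)\|_1$ is $\sqrt r$-Lipschitz in the Gaussian entries. So $\|A(x)\|_1\in[0.6,1.1]$ except with probability $2e^{-qr/200}$. For small $c_0$, this holds throughout a $0.1$-net of the sphere, of size $21^m$, with probability $0.9$. Approximation by the net gives (i).

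(ii) We may assume $k\le m$. For a real $m\times k$ matrix $Y$ with columns $y_j$, let
$$Z(Y)=[Z(y_1)\ \cdots\ Z(y_k)],\qquad\Phi(Y)=\max_{\operatorname{rank}P\le t}\|PZ(Y)\|_{\rm HS}.$$
Suppose $\|Y\|\le1$. The hypothesis with $p_a=\sum_jY_{aj}^2$ gives $\|\mathbb EZ(Y)Z(Y)^\dagger\|\le r\nu k$. Also $\mathbb EZ(Y)^\dagger Z(Y)=q\,Y^{\mathsf T}Y\otimes I\preceq qI$. By Fact 3.1,
$$\mathbb E\Phi(Y)\le\sqrt t\;\mathbb E\|Z(Y)\|\le\sqrt{6\ell t\max\{r\nu k,q\}}\le\sqrt{6c_0kqr}.$$

Moreover, $\Phi(Y)$ is $1$-Lipschitz in the Gaussian entries. Take a $\frac12$-net of the operator-norm ball, of size $5^{mk}$. With probability at least $1-5^{mk}e^{-9mk/2}>0.9$, no net point exceeds its mean by $3\sqrt{mk}$. Since $\Phi$ is a seminorm, it follows that $\Phi(Y)\le11\sqrt{c_0kqr}$ on the whole ball.

If $121c_0<0.04$, then for every $P$ the form $x\mapsto\|PZ(x)\|_{\rm HS}^2$ has fewer than $k$ eigenvalues above $0.04qr$. Let $\mathcal E$ be the span of their eigenvectors. For $x\perp\mathcal E$,
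$$\|PA(x)\|_1\le\sqrt r\,\|PA(x)\|_{\rm HS}\le0.2|x|,$$
so $\|P^\perp A(x)\|_1\ge0.2|x|$ by (i). For general $x$, apply this to $x-\Pi_{\mathcal E}x$ and use the upper bound in (i). ∎

### 5.3 One round: proof of Theorem 1.2

Apply Lemma 5.2 with $q=D=d/2$, $J_a=I$, $\nu=1$, and
$$t=\lfloor c_0D/\ell\rfloor,\quad r=\lfloor10^{-5}\varepsilon^2t\rfloor,\quad k=\lceil D/r\rceil,\quad m=\lfloor c_0Dr\rfloor .$$
The assumption on $\varepsilon$ ensures $r\ge1$. We have $k=O(\ell/\varepsilon^2)$ and $m=\Omega(\varepsilon^2d^2/\ell)$.

On $\mathbb C^r\oplus\mathbb C^D\subseteq\mathbb C^d$, let $\mathcal B(x)$ have off-diagonal blocks $A(x)$ and $A(x)^\dagger$, and zeros elsewhere. Then $0.8|x|\le\|\mathcal B(x)\|_1\le4|x|$. The constraint is $\mathfrak M(\mathcal B,\eta)$.

**Two rounds.** First estimate $\rho^\perp$, which includes the lower diagonal block. Take this block $\tau^\circ$ from any candidate, and form $P$ and $\mathcal E$ as in Lemmas 5.1 and 5.2. Then estimate $\Pi_{\mathcal E}x$ within $\varepsilon/200$.

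For two candidates with coordinates $x,x'$, Lemma 5.1 gives $\|P^\perp A(x-x')\|_1\le\varepsilon/100$ when $\zeta$ is small. Hence $|x-x'|\le0.16\varepsilon$, and the candidates are within $0.64\varepsilon+2\zeta<\varepsilon$. Thus $n_2=O(\ell^2/(\varepsilon^6\eta^2))$.

**One round.** Let $s=\lfloor(520\varepsilon)^{-2}\rfloor$, which lies in $[1,m]$, and let $a=130\varepsilon/\sqrt s$. Choose $s$ distinct coordinate vectors $e_{j_i}$, and put $B_i=a\mathcal B(e_{j_i})$.

Since $\sum\|B_i\|_1\le4as\le1$, the state proportional to $\sum|B_i|$ dominates every $B_z$. If $z,z'$ differ in $h$ places, then $\|B_z-B_{z'}\|_1\ge1.6a\sqrt h$, which exceeds $64\varepsilon$ for $h>s/10$. So Lemma 4.1 applies at accuracy $16\varepsilon$.

The measurements of a non-adaptive protocol do not depend on the chosen coordinates. Averaging over a uniform choice gives $n_1a^2\eta^2/m\ge\frac12$. Thus $n_1=\Omega(m/(\varepsilon^4\eta^2))$, and $n_1/n_2=\Omega(\varepsilon^4d^2/\ell^3)$. ∎

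### 5.4 The tree construction

We now prove Theorem 1.1. For the rest of Section 5, constants may depend on $L$, and $N$ is large. Set
$$K_L=N^4,\quad K_{i-1}=K_i^{12},\quad r=\Big\lfloor\frac d{(L+2)K_0}\Big\rfloor,\quad G=\big\lfloor(c_0r^2/K_0^2)^{1/L}\big\rfloor .$$
Thus $K_0=N^{O(1)}$ and $G\ge d^{2/L}/N^{O(1)}$. Inside $\mathbb C^d$, fix orthogonal subspaces $H_*=\mathbb C^r$ and $H_i=\mathbb C^{K_i}\otimes\mathbb C^r$ for $0\le i\le L$.

**Coordinates.** The nodes at depth $i$ are the words $w\in[G]^i$. For $0\le i\le L$, each carries a traceless Hermitian $K_i\times K_i$ matrix $x_w$. Let $x^{(i)}$ collect the matrices at depth $i$, with the Hilbert–Schmidt norm.

**Pointers.** Choose random unit vectors $u_{i,1},\dots,u_{i,G}\in\mathbb C^{K_i}$. For each $w\in[G]^i$, choose an independent Haar unitary $U_w$ on $H_i$. Define
$$J_{wj}=U_w(u_{i,j}\otimes I_r):\mathbb C^r\to H_i,\qquad\Psi_i(x^{(i)})=\frac1r\sum_{w\in[G]^i}U_w(x_w\otimes I_r)U_w^\dagger .$$
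With positive probability, the following hold for all $i$:
$$\|J_v^\dagger J_{v'}\|\le C\sqrt{\ell/K_i}\quad\text{for distinct }v,v'\in[G]^{i+1},\tag{4}$$
$$\|\Psi_i(y)\|_{\rm HS}\le C\sqrt{\ell/r}\;|y|\quad\text{for all }y.\tag{5}$$

For (4), recall that the squared overlap of two random unit vectors in $\mathbb C^K$ exceeds $\lambda$ with probability at most $e^{-(K-1)\lambda}$. A union bound handles siblings. For other pairs, $J_v^\dagger J_{v'}$ is distributed as an $r\times r$ corner of a Haar unitary of size $K_ir$. The same tail bound and a net show that its norm is at most $C/\sqrt{K_i}$, except with probability $e^{-r}$.

For (5), each map $x_w\mapsto r^{-1/2}U_w(x_w\otimes I)U_w^\dagger$ is an isometry into the traceless Hermitian matrices on $H_i$. By unitary invariance, the projection onto its range has mean $\frac{K_i^2-1}{K_i^2r^2-1}I\preceq r^{-2}I$. There are at most $r^2$ such projections, so Fact 3.2 and Markov's inequality bound the norm of their sum by $C\ell$. This is (5). Fix a choice satisfying (4) and (5).

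**Off-diagonal blocks.** For $1\le i\le L$, apply Lemma 5.2 to the coordinates of $x^{(i)}$. Each coordinate of $x_v$ is assigned the isometry $J_v:\mathbb C^r\to H_{i-1}$. Take
$$q=r,\qquad k=K_{i-1},\qquad t=rK_i^5,\qquad\nu=C\sqrt\ell\,K_i^{-6}.$$
The conditions on $m$ and $t$ hold for large $N$.

To check $\nu$, let $p_v\le K_i^2$ be the total weight on the coordinates of $x_v$. The norm of $\sum p_vJ_vJ_v^\dagger$ equals that of the block matrix $(\sqrt{p_vp_{v'}}J_v^\dagger J_{v'})$. By (4), this is at most $K_i^2+Ck\sqrt{\ell/K_{i-1}}\le\nu k$. We obtain matrices $A_i(x^{(i)}):H_*\to H_{i-1}$.

**The constraint.** Let $\gamma_L=\frac14$ and $\gamma_i=\frac1{4L}$ for $i<L$. We use $\mathfrak M(\mathcal B,\eta)$ with
$$\mathcal B(x)=\sum_{i=0}^L\gamma_i\Psi_i(x^{(i)})+\sum_{i=1}^LK_i^{-5/4}\Big(A_i(x^{(i)})+A_i(x^{(i)})^\dagger\Big).$$
The summands occupy different blocks, and $\Psi_0,A_1,\dots,A_L$ are injective. Hence $\mathcal B$ is injective.

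### 5.5 Algorithm with $L+1$ rounds

We ensure that, after round $i+1$, any two candidates satisfy
$$|x^{(i)}-x'^{(i)}|\le1/K_i.\tag{6}$$
In the first round, estimate $\rho^\perp$ within $\zeta$ and all of $x^{(0)}$ within $1/(2K_0)$.

Suppose (6) holds at depth $i-1$. Let $\tau^\circ$ be the $H_{i-1}$ block of any candidate. Let $P$ project onto its top $rK_i^5$ eigenvectors, and take $\mathcal E$ from Lemma 5.2(ii) for $A_i$. In round $i+1$, estimate $\Pi_{\mathcal E}x^{(i)}$ within $1/(50K_i)$.

By Lemma 5.1 and (5), the block $X:H_*\to H_{i-1}$ of every candidate satisfies
$$\|P^\perp X\|_1^2\le K_i^{-5}+C\sqrt\ell\,K_i^{-12}+2\sqrt r\,\zeta\le4K_i^{-5}.$$
For two candidates, put $y=x^{(i)}-x'^{(i)}$. Their blocks $X$ differ by $K_i^{-5/4}A_i(y)$, up to $2\zeta$ in trace norm. Hence $\|P^\perp A_i(y)\|_1\le5K_i^{-5/4}$, and
$$|y|\le25K_i^{-5/4}+\frac{22}{50K_i}\le\frac1{K_i}.$$
This proves (6).

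By (5), (6) and Lemma 5.2(i), two final candidates are within trace distance
$$2\zeta+\sum_{i=0}^L\frac{C\sqrt{\ell K_i}+4}{K_i}=O(N^{-3/2})\le\frac1N .$$
Each round uses $O(K_0^6/\eta^2)$ copies. Therefore
$$n_{L+1}(\mathfrak M,1/N)=O(K_0^6/\eta^2).\tag{7}$$

### 5.6 Lower bound for $R$ rounds

Draw $j_0,\dots,j_L$ independently and uniformly from $[G]$, and let $w_i=j_0\cdots j_{i-1}$. Let $x^{(i)}$ vanish except at
$$x_{w_i}=u_{i,j_i}u_{i,j_i}^\dagger-I/K_i ,$$
so that $|x^{(i)}|\le1$. For $1\le p\le L+1$, define
$$\rho^{[p]}=\frac{\rho_{\rm mm}}4+\frac{I_{H_*}}{4r}+\sum_{i=0}^L\frac{\gamma_iI_{H_i}}{K_ir}+\sum_{i<p}\mathcal B(x^{(i)}).$$
This matrix has trace $1$ and depends only on $j_0,\dots,j_{p-1}$.

We claim that $\rho^{[p]}\succeq\rho_{\rm mm}/4$. For $i<p$, the $H_i$ block of the difference is $\gamma_iJ_{w_{i+1}}J_{w_{i+1}}^\dagger/r$. For $1\le i<p$, its block from $H_*$ to $H_{i-1}$ has the form $J_{w_i}W$, where
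$$\|W\|\le K_i^{-5/4}\cdot CK_i/r\le1/(4Lr).$$
So this block and its adjoint are dominated by $(I_{H_*}+J_{w_i}J_{w_i}^\dagger)/(4Lr)$. Summing over $i$ proves the claim.

Let $h=\lfloor L/R\rfloor$, and take an $R$-round protocol with $n$ copies and accuracy $1/5$. In the *real* experiment it receives $\rho=\rho^{[L+1]}$. In the *truncated* experiment it receives $\rho^{[sh]}$ in round $s$.

The truncated transcript is independent of $j_L$, even given $j_0,\dots,j_{L-1}$. By (4), changing $j_L$ moves the $H_L$ block of $\rho$ by more than $2/5$ in trace norm. So the truncated output is within $1/5$ of $\rho$ with probability at most $1/G$. In the real experiment this probability is at least $0.99$. By Pinsker's inequality, the joint laws of the path and the transcript satisfy
$$\mathrm{KL}(\text{truncated}\,\|\,\text{real})\ge\tfrac12.$$

Now consider an observable $O$ measured in round $s$ of the truncated experiment, and let $g=\mathcal B^*O$. By (1), its contribution to the divergence is at most
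$$4\Big(\sum_{i\ge sh}\langle g,x^{(i)}\rangle\Big)^2\le4(L+1)\sum_{i\ge sh}\|g_{w_i}\|_{\rm HS}^2 .$$
Given the earlier rounds, the $h$ symbols $j_{(s-1)h},\dots,j_{sh-1}$ are still uniform. Thus, for $i\ge sh$, the node $w_i$ takes any particular value with probability at most $G^{-h}$. Since $|g|\le\eta$, the expected contribution is at most $4(L+1)\eta^2G^{-h}$.

The chain rule gives
$$n\ge\frac{G^h}{8(L+1)\eta^2}.$$
Together with (7), this proves Theorem 1.1. ∎

## 6 Upper bound for non-adaptive tomography

We prove Theorem 1.3. Assume $n_\infty=n_\infty(\mathfrak M,\varepsilon)$ is finite, and put
$$n=C_1\ell^{10}(1+\varepsilon^4d^2)\,n_\infty$$
for a large absolute constant $C_1$. For a distribution $\mu$ on $\mathfrak M$, write $F_\mu=\mathbb E_{M\sim\mu}F_M$.

### 6.1 Choosing the measurements

**Proposition 6.1.** There are a finitely supported $\mu$, a state $\omega\succ0$ and an $\omega$-orthogonal basis $(B_k)$ of $\mathbb H_0$ with the following properties. Put $\beta_k=\|B_k\|_\omega^2$ and $\mathcal I=\{k:d^{-2}<\beta_k<2\varepsilon^4\}$. Then:

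(a) $nF_\mu(\sum\theta_kB_k)\ge\frac12|\theta|^2$ for all real $\theta$.

(b) $\sum_{k\notin\mathcal I}\beta_k\le C\ell^4\varepsilon^2$.

(c) $n_\infty\sum_{k\in\mathcal I}F_M(B_k)\le\varepsilon^{-2}$ for every $M\in\mathfrak M$.

*Proof.* We use first-order optimality, as in the equivalence theorem for optimal designs [KW60].

**The optimization.** Define
$$\phi(\beta)=\min\{d^2\beta,\ 1+2d^2(\beta-\varepsilon^4)_+\},\qquad f(\beta)=\int_0^\beta\phi(u)\,\frac{du}u .$$
The function $\phi$ is continuous and nondecreasing. It is at least $1$ on $(d^{-2},2\varepsilon^4)$ and equals $d^2\beta$ elsewhere. Also, $\phi(\beta)>1$ implies $\beta>\varepsilon^4$.

Let $\mathcal C$ be the closed convex hull of the forms $F_M$, which is compact. It contains a positive definite form. Otherwise all $F_M$ would vanish on some $\Delta\ne0$, and the normalized positive and negative parts of $\Delta$ would be indistinguishable states at distance $2$.

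For positive definite $F\in\mathcal C$ and a state $\omega\succ0$, let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\|\cdot\|_\omega^2$ relative to $nF$ on $\mathbb H_0$. Choose $(F,\omega)$ to minimize $\sum_kf(\beta_k)$. A minimum exists, since $\beta_1\to\infty$ when either $F$ or $\omega$ becomes singular.

Let $(B_k)$ be a corresponding eigenbasis, orthonormal for $nF$. A finitely supported $\mu$ with $F_\mu\succeq F/2$ gives (a).

Put $V_k=B_k/\sqrt{\beta_k}$, $T_k=T_{V_k}$, $\phi_k=\phi(\beta_k)$ and $\Lambda=\sum\phi_k$. The objective is a $C^1$ trace function. Its derivative as $F$ moves toward $F_M$ is $\sum\phi_k(1-nF_M(B_k))$. By (2), its derivative as $\omega$ moves toward a state $\omega'$ is $\sum\phi_k(1-\operatorname{Tr}[\omega'T_k^2])$. Both are nonnegative, so
$$\sum_k\phi_k\,nF_M(B_k)\le\Lambda\quad(M\in\mathfrak M),\qquad\sum_k\phi_kT_k^2\preceq\Lambda I.\tag{8}$$

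Set $b=6000\,\ell\varepsilon$ and $m_*=8\cdot10^4\,\ell b^2d^2$. We will show that
$$\Lambda\le2\ell m_*=O(\ell^4\varepsilon^2d^2).$$
By (8) and the properties of $\phi$, this gives (b) and (c) for large $C_1$.

Suppose instead that $\Lambda>2\ell m_*$. Since $\sum_{k<d^2}1/k\le2\ell$, some $m$ has $m\phi_m\ge\Lambda/(2\ell)>m_*$. Then (8) yields
$$\sum_{k\le m}F_M(V_k)\le\frac{2\ell m}{n\beta_m},\qquad\sum_{k\le m}T_k^2\preceq2\ell mI.\tag{9}$$

**Separation.** Fix $s\le m$. Given a real $s\times m$ matrix $Y$ with orthonormal rows, put $V_i'=\sum_kY_{ik}V_k$ and $T_i'=\sum_kY_{ik}T_k$. Then $\operatorname{Tr}[T_i'V_j']=\delta_{ij}$.

For a standard Gaussian $g\in\mathbb R^m$, Fact 3.1 and (9) give $\mathbb E\|\sum g_kT_k\|\le2\ell\sqrt m$. Also $\mathbb E|g|\ge\sqrt{m/2}$. For a uniformly random $Y$, the vector $Y^{\mathsf T}z/\sqrt s$ is uniform on the sphere. We can therefore fix $Y$ with
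$$\mathbb E_z\|T_z'\|\le3\ell\sqrt s,\qquad\text{where }T_z'=\textstyle\sum z_iT_i' .$$

Consider the cube with directions $B_i'=bV_i'/\sqrt s$. If $z,z'$ differ in $h$ places, then
$$2hb/\sqrt s=\operatorname{Tr}[T_z'(B_z'-B_{z'}')]\le\|T_z'\|\,\|B_z'-B_{z'}'\|_1 .$$
With probability $0.99$ we have $\|T_z'\|\le300\ell\sqrt s$. Such $z$ satisfy the separation condition of Section 4.

**Domination.** We can meet the remaining condition in three cases.

- If $s\le b^{-2}$, then $\sum\|B_i'\|_1\le b\sqrt s\le1$ by (3). Take $\sigma$ proportional to $\sum|B_i'|$.
- If $s=1$, use instead the direction $3\varepsilon V_1'/\|V_1'\|_1$, with $\sigma$ proportional to $|V_1'|$. Both signs are good. Since $\|V_1'\|_1\ge1/\|T_1'\|\ge1/(3\ell)$, this direction is $B_1'$ times a factor at most $1$.
- If $s=m\ge m_*$, put $Q=\sum V_i'^2$ and $\sigma=\frac12(\rho_{\rm mm}+Q/\operatorname{Tr}Q)$. By (3), $\operatorname{Tr}Q\le d$, so $\sum V_i'\sigma^{-1}V_i'\preceq2dQ\preceq4d^2\sigma$. Fact 3.1 gives $\mathbb E\|\sigma^{-1/2}B_z'\sigma^{-1/2}\|\le bd\sqrt{8\ell/m}\le0.01$. Domination thus holds with probability $0.99$.

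We have $\sum_{i\le s}F_M(V_i')\le\sum_{k\le m}F_M(V_k)$. In each case, Lemma 4.1 and (9) therefore give
$$n\beta_m\le4\ell b^2n_\infty\,m/s^2.\tag{10}$$

**The contradiction.** If $m\le b^{-2}$ or $m\ge m_*$, take $s=m$. Since $m\beta_m\ge m\phi_m/d^2>8\cdot10^4\ell b^2$, (10) gives $n<n_\infty$, which is false.

Otherwise $\phi_m>m_*/m>1$, so $\beta_m>\varepsilon^4$. Take $s=\max\{1,\lfloor b^{-2}\rfloor\}$, which lies between $b^{-2}/2$ and $m$. Now (10) gives
$$n\varepsilon^4<16\ell b^6m_*n_\infty=O(\ell^{10}\varepsilon^8d^2n_\infty),$$
which is false for large $C_1$. ∎

### 6.2 Algorithm and error analysis

Write $\rho=\rho_{\rm mm}+\sum\theta_kB_k=\rho_{\rm mm}+\Delta_0+\Delta_1$, where $\Delta_1$ collects the terms with $k\in\mathcal I$. Measure each copy with an independent $M\sim\mu$.

From an outcome $o$, form $\xi_k=\operatorname{Tr}[M_oB_k]/p_M(o)$ and $\hat\theta=\Gamma^{-1}\xi$. Here $\Gamma$ is the matrix of $F_\mu$ in the basis $(B_k)$. We have $\mathbb E\xi=\Gamma\theta$. Flatness gives $\operatorname{Tr}[M_o\rho]\le\kappa p_M(o)$, so $\mathbb E\xi\xi^{\mathsf T}\preceq\kappa\Gamma$. By (a),
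$$\mathbb E\hat\theta=\theta,\qquad\mathbb E\hat\theta\hat\theta^{\mathsf T}\preceq2\kappa nI.\tag{11}$$

We use three independent groups of $n'=\lceil C_2\kappa\ell^9n\rceil$ copies, with $C_2$ a large constant. All measurements are chosen in advance. Everything below is classical processing.

**Step 1: an estimate of $\Delta_0$ with dominated error.** Define
$$S=\rho_{\rm mm}+d\sum_{\beta_k\le d^{-2}}B_k^2+\sum_{\beta_k\ge2\varepsilon^4}|B_k|,\qquad\sigma=S/\operatorname{Tr}S .$$
By (3), the middle term has trace at most $1$. In the last term, $\|B_k\|_1\le\sqrt{\beta_k}\le\beta_k/\varepsilon^2$. Hence (b) gives $\operatorname{Tr}S=O(\ell^4)$.

Since $S\succeq\rho_{\rm mm}$, we have $B_kS^{-1}B_k\preceq dB_k^2$. When $S\succeq|B_k|$, we also have $B_kS^{-1}B_k\preceq|B_k|$. So $\sum_{k\notin\mathcal I}B_kS^{-1}B_k\preceq S$, that is,
$$\sum_{k\notin\mathcal I}(\sigma^{-1/2}B_k\sigma^{-1/2})^2\preceq(\operatorname{Tr}S)^2I .$$

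By (11), the matrix $\sum_{k\notin\mathcal I}\hat\theta_k\sigma^{-1/2}B_k\sigma^{-1/2}$ has second moment of norm $O(\kappa n\ell^8)$. From the first group, Fact 3.3 therefore estimates $\sigma^{-1/2}\Delta_0\sigma^{-1/2}$ within $\frac12$ in operator norm, with probability $0.999$. By (11), (b) and (3), the ordinary sample mean estimates $\Delta_0$ within $\varepsilon/2$ in trace norm, also with probability $0.999$.

Choose any $\hat\Delta_0\in\mathbb H_0$ consistent with both guarantees. With probability $0.998$, the error $E_0=\hat\Delta_0-\Delta_0$ satisfies
$$\|E_0\|_1\le\varepsilon,\qquad-\sigma\preceq E_0\preceq\sigma .$$
Condition on a first group for which this holds.

**Step 2: simulating the adaptive protocol.** Let $\hat\Delta_1$ be the sample mean of $\sum_{k\in\mathcal I}\hat\theta_kB_k$ over the second group. Put $E_1=\hat\Delta_1-\Delta_1$. By (11) and (c), every fixed $M\in\mathfrak M$ satisfies
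$$\mathbb EF_M(E_1)\le\frac{2\kappa n}{n'}\sum_{k\in\mathcal I}F_M(B_k)\le\frac1{\varepsilon^2n_\infty}.\tag{12}$$
Define
$$\rho'=\tfrac13(\rho+E_0+\sigma+\rho_{\rm mm}),\qquad\tilde\rho=\tfrac13(2\rho_{\rm mm}+\hat\Delta_0+\hat\Delta_1+\sigma)=\rho'+\tfrac13E_1 .$$
The unknown matrix $\rho'$ is a state, and $\rho'\succeq\rho_{\rm mm}/3$. The known matrix $\tilde\rho$ need not be positive.

For each $M$, consider the convex set of probability vectors bounded below by $p_M/3$. It contains $M(\rho')$. Let $q_M$ be its nearest point to $(\operatorname{Tr}[M_o\tilde\rho])_o$ in the norm $(\sum_ov_o^2/p_M(o))^{1/2}$. Projection onto a convex set is a contraction, so
$$\mathrm{KL}(M(\rho')\,\|\,q_M)\le\chi^2(M(\rho')\,\|\,q_M)\le3F_M(E_1/3)=\tfrac13F_M(E_1).$$

Let $\mathsf P$ be the transcript law of the adaptive protocol on $\rho'$. Let $\mathsf Q$ be its law when each request $M$ is answered by a draw from $q_M$. We can sample from $\mathsf Q$ without using further copies.

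The law $\mathsf P$ does not depend on the second group. We may therefore apply (12) inside the chain rule, which gives $\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le1/(3\varepsilon^2)$. With probability $0.999$, the divergence is at most $400/\varepsilon^2$.

Let $\mathcal A$ be the event that the output is within $\varepsilon$ of $\rho'$. We have $\mathsf P(\mathcal A)\ge0.99$. By data processing,
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge0.99\ln(1/\mathsf Q(\mathcal A))-\ln2,$$
so $\mathsf Q(\mathcal A)\ge e^{-500/\varepsilon^2}$.

Draw $\lceil7e^{500/\varepsilon^2}\rceil$ outputs $\hat\rho'$ from $\mathsf Q$, and list the matrices $3\hat\rho'-\sigma-\rho_{\rm mm}$. With probability $0.999$, the list contains some $Y_*$ with $\|Y_*-\rho\|_1\le4\varepsilon$.

**Step 3: selecting from the list.** We use the minimum-distance method [Yat85]. For each pair $Y,Y'$ on the list, form $O=\operatorname{sign}(Y-Y')$. There are $e^{O(\varepsilon^{-2})}$ such observables.

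One sample gives the unbiased estimate $\sum_{k\in\mathcal I}\hat\theta_k\operatorname{Tr}[OB_k]$ of $\operatorname{Tr}[O\Delta_1]$. By (11) and (3), its variance is at most
$$2\kappa n\sum_{k\in\mathcal I}\beta_k\operatorname{Tr}[OV_k]^2\le4\kappa n\varepsilon^4 .$$
Apply median-of-means to the third group with $O(\varepsilon^{-2})$ blocks. There are enough samples, since $n_\infty\ge1/(18\varepsilon^2)$. With probability $0.999$, all errors are $O(\sqrt{\kappa n\varepsilon^2/n'})\le\varepsilon$. Adding $\operatorname{Tr}[O(\rho_{\rm mm}+\hat\Delta_0)]$ gives numbers $t_O$ within $2\varepsilon$ of $\operatorname{Tr}[O\rho]$.

Output the list element $Y$ minimizing $\max_O|\operatorname{Tr}[OY]-t_O|$. This score is at most $6\varepsilon$ for $Y_*$, and hence for $Y$. Testing with $\operatorname{sign}(Y-Y_*)$ gives $\|Y-Y_*\|_1\le12\varepsilon$, so $\|Y-\rho\|_1\le16\varepsilon$.

The total failure probability is at most $0.005$. The number of copies is
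$$3n'=O\big(\kappa\ell^{19}(1+\varepsilon^4d^2)\big)\,n_\infty ,$$
which proves Theorem 1.3. ∎
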